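# Wasserstein barycenters and maximum likelihood in parametric models

Claude

*Autonomous unpublished manuscript*

We ask whether the barycenter of independent random measures can be a maximum likelihood estimator. We treat the entropically smoothed barycenter of histograms on $n\ge3$ fixed points and the true barycenter of Gaussian measures in dimension $d\ge2$. In every regular finite-dimensional model with nondegenerate observations, nuisance parameters allowed, each is asymptotically inefficient on an open dense set of parameters. There it differs, with probability tending to one, from any maximum likelihood estimator that has the usual asymptotic expansion. In contrast, the unsmoothed barycenter on a fixed support is an exact maximum likelihood estimator in an explicit local model.

**Keywords:** Wasserstein barycenter, entropy, Bures distance, maximum likelihood, Cramér–Rao bound, Lie bracket.

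## 1. Introduction

Averaging histograms $W_1,\dots,W_m$ on distinct points $z_1,\dots,z_n$ of a Euclidean space leads to the problem

$$\sum_{k=1}^m H_{W_k}(L)\to\min_{L\in\Delta},\qquad H_W(L)=\min_{\substack{x\ge0,\ \sum_jx_{ij}=L_i\\ \sum_ix_{ij}=W_j}}\sum_{i,j}\big(c_{ij}x_{ij}+\gamma x_{ij}\ln x_{ij}\big).\tag{1}$$

Here $\Delta$ is the probability simplex, $c_{ij}=|z_i-z_j|^2$, and $\gamma>0$ unless stated otherwise. For Gaussian measures on $\mathbb R^d$ with covariances $S_k\succ0$, the true barycenter is Gaussian [2], and its covariance solves

$$\sum_{k=1}^m\big(\operatorname{tr}\Sigma+\operatorname{tr}S_k-2F(\Sigma,S_k)\big)\to\min_{\Sigma\succ0},\qquad F(\Sigma,S)=\operatorname{tr}\big(S^{1/2}\Sigma S^{1/2}\big)^{1/2}.\tag{2}$$

Gasnikov et al. [1, footnote 3] asked for an experiment that would connect the barycenter with a maximum likelihood estimator (MLE). Consistency of barycenters is known [3, 4], as is a central limit theorem for (2) [5]. Rigollet and Weed [6] identify an entropic transport projection with maximum likelihood deconvolution. That result concerns one empirical measure rather than an average of several.

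For other averages the answer is known. The arithmetic mean is the MLE in natural exponential families, and converse theorems go back to Gauss and Poincaré; see [7, 8]. The barycenter of positive definite matrices in the affine-invariant metric is also an MLE [9], because symmetry makes the normalizing constant of the corresponding Gaussian law independent of its center. Problems (1) and (2) lack this symmetry. Still, another base measure, another form of density, or additional nuisance parameters might produce a suitable model.

We show that none does, provided the model is regular and finite-dimensional, the observations are nondegenerate (Definition 1), and $n\ge3$ or $d\ge2$, respectively. Even asymptotic efficiency fails on every open set of parameters (Theorem 2). We also characterize the penalties whose addition to (1) permits efficiency on an open set (Theorem 1).

The proof integrates the equality case of the Cramér–Rao inequality, as Wijsman [8] did for unbiased estimators. It then shows that the resulting flows generate too many Lie brackets. This use of brackets is borrowed from control theory and from proofs that finite-dimensional filters do not exist [10, 11]. The new step is to establish independence of the brackets from the complex singularities of the transport cost.

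Section 2 states the statistical problem and gives the positive result for $\gamma=0$. Section 3 proves the main theorems. Section 4 discusses their assumptions.

## 2. The Wasserstein barycenter as an estimator

Both problems have the form $\sum_k\rho(y,\omega_k)\to\min_y$, where $y$ has dimension $q$ and the outcomes $\omega_k$ are independent and identically distributed. An outcome may contain more information than the observation $W(\omega)$ or $S(\omega)$, for example the mean of the Gaussian measure. Derivatives of $\rho$ are always taken in $y$.

**Histograms.** Here $y=L$ lies in the open simplex $\Delta^\circ$ and $q=n-1$. Directions satisfy $\sum_i h_i=0$, and gradients are taken modulo constant vectors. We allow a penalty $R\in C^\infty(\Delta^\circ)$ and put $\rho=H_W(L)+R(L)$. Problem (1) has $R=0$.

After rescaling we may take $\gamma=1$ in the proofs. The Gaussian kernel matrix $K_{ij}=e^{-c_{ij}}$ is positive definite, hence invertible. Duality gives

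$$H_W(L)=\sum_jW_j\ln W_j+\max_\lambda\Big\{\langle\lambda,L\rangle-\sum_jW_j\ln (K^Te^\lambda)_j\Big\}.\tag{3}$$

For $L\in\Delta^\circ$ and $W\in\Delta$, the maximizer is unique and nondegenerate modulo constants. Consequently the second term is analytic near $\Delta^\circ\times\Delta$, with $\nabla H_W=\lambda$ and $\nabla^2H_W\succ0$. The optimality conditions are

$$L_i=e^{\lambda_i}(Kv)_i,\qquad v_j=W_j/(K^Te^\lambda)_j.\tag{4}$$

In particular,

$$\lambda_i-\lambda_k=\ln\frac{L_i}{L_k}-\ln\frac{(Kv)_i}{(Kv)_k},\tag{5}$$

and the last term is bounded uniformly in $L,W$. As $W$ ranges over $\Delta^\circ$, the gradient ranges over the open set $\{\lambda:K^{-1}(Le^{-\lambda})>0\}$, with the product taken componentwise.

**Gaussian measures.** Here $y=\Sigma$ and $q=d(d+1)/2$. The identity $\sqrt x=(2\pi)^{-1}\int_0^\infty\ln(1+x/t)\,t^{-1/2}dt$ gives

$$\partial_h^rF=\frac{(-1)^{r-1}(r-1)!}{2\pi}\int_0^\infty\operatorname{tr}\big[(M_th)^r\big]\frac{dt}{\sqrt t},\qquad M_t=S^{1/2}\big(tI+S^{1/2}\Sigma S^{1/2}\big)^{-1}S^{1/2}.\tag{6}$$

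We have $\|M_t\|\le\min\{\|\Sigma^{-1}\|,\|S\|/t\}$. Thus every derivative of $F$ is $O(\sqrt{\operatorname{tr}S})$, locally uniformly in $\Sigma$, and is continuous in $S\succeq0$. For $S\succ0$ the function $F$ is analytic and $\nabla^2F\prec0$. Moreover, $\nabla\rho=I-T$, where $T=2\nabla F$ is the positive definite solution of $T\Sigma T=S$, and $\langle\Sigma,T\rangle=F$. Again the gradient has an open range as the observation varies.

Put $\varkappa=1$ for histograms and $\varkappa=\sqrt{1+\operatorname{tr}S}$ for Gaussian measures. In both cases every derivative of $\rho$ of positive order is $O(\varkappa)$, locally uniformly in $y$.

**Definition 1.** *A family of probability densities $p_\theta$ with respect to a $\sigma$-finite measure $\nu$, indexed by an open set $\Theta\subset\mathbb R^N$, is **regular** if*

- *the map $\theta\mapsto\sqrt{p_\theta}\in L^2(\nu)$ is continuously differentiable, with linearly independent partial derivatives;*
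- *the function $\mathbb E_\theta\varkappa^2$ is finite and continuous.*

*A law of the observation is **nondegenerate** if its restriction to $\Delta^\circ$ (respectively, to the positive definite cone) is not carried by the zero set of a nonzero real-analytic function on that set. A model is nondegenerate if this holds for every $\theta$.*

The first condition is the standard definition of regularity [12]. The second is automatic for histograms. A law is nondegenerate whenever it has a nonzero absolutely continuous part or its support has nonempty interior.

Define the scores by $\nabla_\theta\sqrt{p_\theta}=\frac12\dot\ell_\theta\sqrt{p_\theta}$. Let $\mathcal T_\theta\subset L^2(P_\theta)$ be their span and $\mathcal I=\mathbb E_\theta\dot\ell\dot\ell^T$ the Fisher information.

The map $\theta\mapsto\varkappa\sqrt{p_\theta}$ is continuous in $L^2$: along convergent parameter sequences its norms converge, and subsequences converge almost everywhere. For $|g|\le\mathrm{const}\cdot\varkappa$, the identity

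$$\mathbb E_{\theta'}g-\mathbb E_\theta g=\int g\big(\sqrt{p_{\theta'}}+\sqrt{p_\theta}\big)\big(\sqrt{p_{\theta'}}-\sqrt{p_\theta}\big)\,d\nu$$

therefore shows that $\mathbb E_\theta g$ is $C^1$, with gradient $\mathbb E_\theta g\dot\ell$.

In (1) and (2) the population barycenter $b(\theta)=\arg\min_y\mathbb E_\theta\rho(y,\cdot)$ is unique and interior. For (1), interiority follows from (5), since the inward derivative tends to $-\infty$ at the boundary. For (2) it holds whenever $S\succ0$ almost surely and $\mathbb E\operatorname{tr}S<\infty$ [5]. By the implicit function theorem,

$$b\text{ is continuous and interior},\qquad \mathbb E_\theta\nabla\rho(b(\theta),\cdot)=0,\qquad J:=\mathbb E_\theta\nabla^2\rho(b(\theta),\cdot)\succ0.\tag{7}$$

When $R\ne0$, the existence of such a map $b$ is an assumption.

Put $\psi=\nabla\rho(b(\theta),\cdot)$ and $C=\mathbb E_\theta\psi\psi^T$. In a nondegenerate model $C\succ0$. Indeed, an almost sure linear relation among the components of $\psi$ would hold for all interior observations, whereas $\psi$ has an open range.

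The empirical barycenter $\bar y_m$ in (1) or (2) has the standard expansion for convex M-estimators [13]:

$$\sqrt m\,(\bar y_m-b(\theta))=-J^{-1}m^{-1/2}\sum_k\psi(\omega_k)+o_P(1).$$

Its asymptotic covariance is $V=J^{-1}CJ^{-1}$. The Cramér–Rao bound for estimating $b(\theta)$ is $V_*=Db\,\mathcal I^{-1}Db^T$. With or without a penalty, we call the barycenter *efficient at $\theta$* if $V=V_*$.

The usual expansion of an MLE is

$$\sqrt m\,(\hat\theta_m-\theta)=\mathcal I^{-1}m^{-1/2}\sum_k\dot\ell_\theta(\omega_k)+o_P(1).\tag{8}$$

It holds, for example, if the MLE is consistent and the log-density is locally Lipschitz in $\theta$ with a square-integrable constant [14, Theorem 5.39].

**Proposition 1.** *In a regular model satisfying (7), the barycenter is efficient at $\theta$ if and only if every component of $\psi$ belongs to $\mathcal T_\theta$. Such parameters form a closed set. At any other parameter, in problems (1) and (2), every estimator satisfying (8) has $P_\theta\{b(\hat\theta_m)=\bar y_m\}\to0$.*

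**Proof.** Differentiating (7) gives $Db=-J^{-1}\mathbb E_\theta\psi\dot\ell^T$. If $\Pi$ denotes orthogonal projection onto $\mathcal T_\theta$, then

$$V-V_*=J^{-1}\operatorname{Cov}(\psi-\Pi\psi)J^{-1}.$$

This matrix is continuous in $\theta$, which proves the first two assertions. The two expansions show that $\sqrt m\,(\bar y_m-b(\hat\theta_m))$ converges to $\mathcal N(0,V-V_*)$. If $V\ne V_*$, this law has no atom at zero. ●

Without smoothing, the question of [1] has a positive local answer. The model is an analogue of Laplace's model for the median.

**Proposition 2.** *Let $\gamma=0$ and $\beta>0$. Every $L^0\in\Delta^\circ$ has a neighborhood $\Theta$ and a regular nondegenerate model $(p_L)_{L\in\Theta}$ such that $\ln p_L(\omega)+\beta H_{W(\omega)}(L)$ does not depend on $L$. Hence, for every sample, the MLEs are exactly the minimizers of (1) over $\Theta$.*

**Proof.** On $\{z:\sum_i z_i=0\}$ define the norm

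$$\|z\|_c=\max\{\langle\lambda,z\rangle:\lambda_i-\lambda_j\le c_{ij}\}.$$

By duality, it is the least cost of a flow with divergence $z$. An optimal flow has no cycles, so its outflow from any point is at most $\|z\|_1$. If $\|L-W\|_1\le\min_iL_i$, adding diagonal entries turns this flow, for $z=L-W$, into a transport plan. Every plan is also a flow. Thus $H_W(L)=\|L-W\|_c$ for $L,W$ near $L^0$.

Let $\Theta$ be the Euclidean ball of radius $\varepsilon$ about $L^0$. Let $\omega=L+\zeta$, where $\zeta$ has density proportional to $e^{-\beta\|\zeta\|_c}$. This is a regular location model. It remains to replace the signed vector $\omega$ by a histogram.

Let $\lambda^a$ be the vertices of the dual unit ball and $\delta$ its diameter. For $z=L^0-\omega$, let $a_0$ be the first index maximizing $\langle\lambda^a,z\rangle$, and put $g_a(\cdot)=\langle\lambda^{a_0}-\lambda^a,\cdot\rangle$. Then

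$$\|z+t\|_c-\|z\|_c=\max_a\{\langle\lambda^a,t\rangle-g_a(z)\}.$$

For $|t|<\varepsilon$, indices with $g_a(z)\ge\delta\varepsilon$ can be omitted. The left side is therefore unchanged if $z$ is replaced by any solution $z'$ of

$$g_a(z')=g_a(z)\ \text{ when }g_a(z)<\delta\varepsilon,\qquad g_a(z')\ge\delta\varepsilon\ \text{ otherwise}.$$

This system is feasible, since $z$ solves it. By Hoffman's bound [15], the distance from a point to a nonempty polyhedron is at most its constraint violation times a constant depending only on the constraint matrix. Only finitely many matrices occur here. Hence the least-norm solution satisfies $|z'|\le M\varepsilon$, with $M$ depending only on $c$.

Put $W(\omega)=\omega$ if $|z|\le M\varepsilon$, and $W(\omega)=L^0-z'$ otherwise. For small $\varepsilon$ this is a histogram, and $\|L-\omega\|_c-H_{W(\omega)}(L)$ is constant on $\Theta$. The law of $W$ has a nonzero absolutely continuous part. ●

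## 3. Models with an efficient barycenter

From now on $\gamma>0$. Consider a regular nondegenerate model satisfying (7), and suppose that the barycenter is efficient on a nonempty open set $\Theta_0$. Put

$$A(\theta)=-JC^{-1}.$$

Since $J$ and $C$ are positive definite, $A$ has real negative eigenvalues. Fix $\theta_0\in\Theta_0$, with density $p_0$ and law $P_0$.

Let $\mathcal B$ be the Banach space of functions, modulo $P_0$-null sets, with finite norm $\operatorname{ess\,sup}|f|/\varkappa$. For small $f\in\mathcal B$ we define $b(f)$, $J(f)$, $C(f)$ and $A(f)$ as above, integrating against $e^fP_0$. For $h\in\mathbb R^q$ set

$$E_h(f)=\big\langle h,A(f)\nabla\rho(b(f),\cdot)\big\rangle\in\mathcal B.$$

The next proposition justifies these definitions. Denote the flow of $E_h$ by $\Phi_t^h$. Call $f$ *reachable* if it is obtained from $0$ by finitely many such flows whose total length $\sum_j|t_j||h_j|$ is less than a sufficiently small constant.

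**Proposition 3.** *The fields $E_h$ are $C^\infty$ near $0\in\mathcal B$, and $Db(f)E_h(f)=h$. For every reachable $f$ there is $\theta\in\Theta_0$ near $\theta_0$ such that $e^fp_0=p_\theta$, $b(f)=b(\theta)$ and $A(f)=A(\theta)$.*

**Proof.** Let $a:\Theta_0\to\mathbb R^q$ be continuous. By Proposition 1, the continuous vector field $\mathcal I^{-1}\mathbb E_\theta[\dot\ell\psi^T]a$ has score $\langle a,\psi\rangle$. Peano's theorem gives its integral curves $\theta(t)$. Along them, $\dot p=e_tp$ in $L^1(\nu)$, where $e_t=\langle a,\psi\rangle$ is evaluated at $\theta(t)$. On each set $\{\varkappa\le M\}$ this linear equation has a bounded coefficient, continuous in $t$. Uniqueness gives

$$p_{\theta(t)}=p_{\theta(0)}\exp\int_0^te_s\,ds.\tag{9}$$

In the Gaussian case take $a=-I$. Since $\operatorname{tr}S\le\|\Sigma\|(\operatorname{tr}T)^2$, we have $e_t=\operatorname{tr}T-d\ge c\sqrt{\operatorname{tr}S}-d$ for some $c>0$. Integrating (9) yields $\mathbb E_0e^{\varepsilon\varkappa}<\infty$ for some $\varepsilon>0$. For histograms this is immediate.

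Consequently $f\mapsto\varkappa^2e^f\in L^1(P_0)$ is smooth near zero. The derivative bounds of Section 2 make $y\mapsto\nabla\rho(y,\cdot)\in\mathcal B$ smooth. The implicit function theorem now defines a smooth $b(f)$ near $b(\theta_0)$, and hence smooth $J,C,A,E_h$. It also gives

$$Db(f)g=-J(f)^{-1}\int\nabla\rho(b(f),\cdot)\,g\,e^f\,dP_0.\tag{10}$$

In particular, $Db\,E_h=-J^{-1}CA^Th=h$.

Finally, concatenate the curves (9) with $a=A^Th$ for the required directions $h$, starting at $\theta_0$. For small total length, $\theta(t)$ stays near $\theta_0$ and $f(t)=\int_0^te_s\,ds$ stays near zero. Local uniqueness gives $b(f(t))=b(\theta(t))$, so the matrices $A$ agree too. Thus $f(t)$ is a concatenation of integral curves of the fields $E_h$. These curves are unique. ●

Although the model is only $C^1$, we may now take brackets of every order. The following notion measures their independence. Pairings with complex vectors are bilinear.

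**Definition 2.** *A nonzero vector $\xi\in\mathbb C^q$ is **characteristic at $y$** if the following holds. Whenever an operator $D=\sum_{2\le|\alpha|\le r}d_\alpha\partial^\alpha$ with real constant coefficients satisfies $D\rho(y,\cdot)=0$ for all values of the observation, its principal symbol $\sum_{|\alpha|=r}d_\alpha\xi^\alpha$ vanishes.*

By nondegeneracy and analyticity, an almost sure identity $D\rho(y,\cdot)=0$ holds for all interior observations. By continuity it then holds on the boundary as well.

**Proposition 4.** *Every characteristic vector at $b(\theta_0)$ is an eigenvector of $A(\theta_0)$.*

**Proof.** Write $[X,Y]=DY\cdot X-DX\cdot Y$. Fix $h,h'$ and put $Y_0=E_{h'}$ and $Y_{k+1}=[E_h,Y_k]$.

We first show that $Y_k(0)\in\mathcal T_{\theta_0}$ for every $k$. For small fixed $t$, the curve

$$f_s=\Phi^h_{-t}\Phi^{h'}_s\Phi^h_t(0)$$

consists of reachable points and has $f_0=0$. Write $e^{f_s}p_0=p_{\theta_s}$. Independence of the scores gives $\|p_\theta-p_0\|_1\ge c|\theta-\theta_0|$ near $\theta_0$, so $\theta_s-\theta_0=O(s)$. Pass to a subsequence along which $(\theta_s-\theta_0)/s$ converges. It follows that the velocity $\partial_sf_s|_{s=0}$ lies in the finite-dimensional space $\mathcal T_{\theta_0}\cap\mathcal B$. This velocity is the pullback $((\Phi^h_t)^*E_{h'})(0)$, whose $k$-th derivative at $t=0$ is $Y_k(0)$. The claim follows.

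Each $Y_k(f)$ is a linear combination of the derivatives $\partial^\alpha\rho(b(f),\cdot)$, $1\le|\alpha|\le k+1$, with coefficients smooth in $f$. For $k\ge1$ its symbol of order $k+1$ is

$$\sigma_k(\xi)=\langle h,\xi\rangle^{k-1}\big(\langle h,\xi\rangle\langle h',A\xi\rangle-\langle h',\xi\rangle\langle h,A\xi\rangle\big).\tag{11}$$

For $k=1$ this follows by differentiating and using $Db\,E_h=h$. For the induction, note that $Db\,Y_k=0$ when $k\ge1$, because $b$ maps $E_h$ and $E_{h'}$ to constant fields. Thus $DE_h\cdot Y_k$ contains only first derivatives of $\rho$. In $DY_k\cdot E_h$, the top symbol is multiplied by $\langle h,\xi\rangle$.

Suppose that $\xi$ is characteristic and $A\xi$ is not proportional to $\xi$. Then we can choose real $h,h'$ with $\sigma_k(\xi)\ne0$ for all $k\ge1$. Delete the first-order terms from $Y_k(0)$ and call the result $D_k\rho$. By efficiency, it still belongs to $\mathcal T_{\theta_0}$.

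The $N+1$ functions $D_1\rho,\dots,D_{N+1}\rho$ therefore satisfy a nontrivial linear relation. The principal symbol of that relation is a nonzero multiple of some $\sigma_k$, contrary to Definition 2. ●

We now find characteristic vectors. For histograms it suffices to use observations supported on two points.

**Proposition 5.** *Consider histograms with $n\ge3$ and any penalty $R$. For $L$ outside a proper algebraic subset of $\Delta^\circ$, a linear operator having all characteristic vectors at $L$ as eigenvectors is scalar.*

**Proof.** Fix $j\ne k$ and let $W=we_j+(1-w)e_k$ with $0<w<1$. Put

$$a_i=K_{ij}/K_{ik},\qquad s=v_j/v_k,\qquad \xi_i(s)=\frac{sa_i}{1+sa_i},\qquad g(L,s)=\sum_i\frac{L_ia_i}{(1+sa_i)^2}.$$

Equations (4) give $w=\langle L,\xi(s)\rangle$ and, modulo constants, $\lambda_i=\ln(L_i/K_{ik})-\ln(1+sa_i)$. As $w$ varies, $s$ ranges over $(0,\infty)$. At fixed $w$ we have $\partial_hs=-\langle h,\xi\rangle/g$. Hence

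$$\partial_{h_1}\partial_{h_2}H_W=\sum_i\frac{h_{1i}h_{2i}}{L_i}+\frac{\langle h_1,\xi\rangle\langle h_2,\xi\rangle}{sg}.$$

Each further derivative acts on functions of $(L,s)$ as $\partial_h-\langle h,\xi\rangle g^{-1}\partial_s$. By induction,

$$\partial_{h_1}\cdots\partial_{h_r}H_W=U_r/g^{2r-3},$$

where $U_r$ is rational and has no poles in $s$ other than $0$ and $-1/a_i$. On $\{g=0\}$ we have $U_{r+1}=(2r-3)\langle h_{r+1},\xi\rangle(\partial_sg)U_r$. Thus, at a simple zero of $g$,

$$U_r=c_r\prod_{l=1}^r\langle h_l,\xi\rangle,$$

with $c_r\ne0$ independent of the directions. Note that $0$ and $-1/a_i$ are not zeros of $g$.

If $D\rho(L,\cdot)=0$, then $DH_W(L)$ is constant in $s$. Multiply this identity of rational functions by $g^{2r-3}$ and evaluate at a simple complex zero $s_*$ of $g$. The principal symbol of $D$ vanishes at $\xi(s_*)$. So $\xi(s_*)$, which is shown below to be nonconstant, is characteristic.

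Let the $a_i$ take $n'$ distinct values. Since $K$ is invertible, $n'\ge2$. The numerator $Q_L(s)$ of $g$ has degree $2n'-2$ and is linear in $L$. The polynomials $Q_L$, $L\in\Delta^\circ$, have no common zero, so we can choose two of them without a common zero. A multiple zero of a convex combination of these two is a zero of their Wronskian, and determines the combination. Only finitely many combinations therefore have multiple zeros. It follows that the discriminant of $Q_L$ is a nonzero polynomial in $L$. Exclude its zero set for every pair $j,k$.

Let $\mathcal F_{jk}$ be the space of complex vectors constant on the level sets of $a$, modulo constants. It has dimension $n'-1$ and contains the $2n'-2\ge n'$ vectors $\xi(s_*)$. Any $n'-1$ of them form a basis. Indeed, a function $t_0+\sum_{l<n'}t_l/(1+s_lx)$, with distinct nonzero $s_l$, cannot vanish at $n'$ points unless all $t_l$ are zero. An operator having these vectors as eigenvectors is consequently scalar on $\mathcal F_{jk}$.

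Write $a^{jk}$ for the vector $a$. The vector $\ln a^{jk}$ is a nonzero element of $\mathcal F_{jk}$, and

$$\ln a^{jk}+\ln a^{kl}+\ln a^{lj}=0.$$

Three nonzero eigenvectors with zero sum have the same eigenvalue. Hence the scalar is the same for all pairs. Finally, for fixed $k$ the vectors $a^{jk}$, $j\ne k$, together with the constant vector span $\mathbb C^n$, because $K$ is invertible. ●

For Gaussian measures we use observations of rank two. Homogeneity of $F$ leaves one direction undetermined.

**Proposition 6.** *Consider (2) with $d\ge2$. A real linear operator with real spectrum that has all characteristic vectors at $\Sigma$ as eigenvectors is scalar on the hyperplane $\{\xi:\langle\Sigma,\xi\rangle=0\}$.*

**Proof.** Choose a $d\times2$ matrix $P=(u_1,u_2)$ with $P^T\Sigma P=I_2$, and set

$$S=Ps_tP^T,\qquad s_t=\begin{pmatrix}1&t\\t&1+t^2\end{pmatrix}.$$

Since $\det s_t=1$, for every $\Sigma'\succ0$ we have

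$$F(\Sigma',S)=\sqrt g,\qquad g=\operatorname{tr}(s_tP^T\Sigma'P)+2\sqrt{\det(P^T\Sigma'P)}.$$

At $\Sigma'=\Sigma$ we get $g=4+t^2$ and $\nabla g=P(s_t+I_2)P^T$.

For $D$ as in Definition 2, $D\rho=-2DF$, and the chain rule gives

$$DF=\sum_{l=1}^rc_l(t)(4+t^2)^{1/2-l}.$$

The $c_l$ are polynomials, and $c_r$ is a nonzero constant times the principal symbol of $D$ at $\nabla g$. If $D\rho=0$, multiply by $(4+t^2)^{r-1/2}$ and substitute $t=2\mathrm i$ in the resulting polynomial identity. At this value,

$$\nabla g=2(u_1+\mathrm iu_2)(u_1+\mathrm iu_2)^T,$$

so this matrix is characteristic.

The corresponding eigenvalue is real, so $u_1u_2^T+u_2u_1^T$ is an eigenvector. Its eigenvalue is continuous in $P$ and takes finitely many values. For $d\ge3$ the set of admissible $P$ is connected. For $d=2$ its two components are exchanged by $u_2\mapsto-u_2$, which preserves the eigenvalue. Thus the eigenvalue is constant. The matrices $u_1u_2^T+u_2u_1^T$ span the stated hyperplane. ●

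We can now characterize the penalties compatible with efficiency.

**Theorem 1.** *Let $n\ge3$, $\gamma>0$ and $R\in C^\infty(\Delta^\circ)$. The following are equivalent.*

1. *In some regular nondegenerate model satisfying (7), the barycenter with penalty $R$ is efficient on a nonempty open set.*
2. *There are $\beta>0$ and a finite nondegenerate measure $\mu$ on $\Delta$ such that*

$$\int\exp\{-\beta(H_W(L)+R(L))\}\,\mu(dW)=1\tag{12}$$

*for all $L$ in a nonempty open subset of $\Delta^\circ$.*

*In that case the integrands in (12) form a model whose MLE is exactly the penalized barycenter over that subset.*

**Proof.** Assume 1. By Proposition 1, $Db$ is surjective on $\Theta_0$, so $b$ is an open map there. Propositions 4 and 5 therefore give $A=-\beta\,\mathrm{Id}$ on a dense subset of $\Theta_0$. By continuity this holds throughout $\Theta_0$, with $\beta=\beta(\theta)>0$.

Put $\beta(f)=-\operatorname{tr}A(f)/q$, and write $E_h\beta$ for its derivative along $E_h$. At reachable points $E_h=-\beta\,\partial_h\rho$. Short flow lines from such points remain reachable, so we may differentiate this formula along them:

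$$[E_h,E_{h'}]=(E_{h'}\beta)\,\partial_h\rho-(E_h\beta)\,\partial_{h'}\rho.$$

Since $Db\,[E_h,E_{h'}]=0$, formula (10) and invertibility of $C$ give $(E_{h'}\beta)h=(E_h\beta)h'$. As $q\ge2$, it follows that $E_h\beta=0$ for every $h$.

Thus $\beta$ is constant along the flows. Following the coordinate directions in turn, we reach, for every $L$ near $L^0=b(\theta_0)$, the point

$$f=-\beta\big(\rho(L,\cdot)-\rho(L^0,\cdot)\big).$$

By Proposition 3, $\int e^f\,dP_0=1$. This is (12), with $\mu$ the image of $e^{\beta\rho(L^0,\cdot)}P_0$ under $W$.

Conversely, the densities in (12) have scores $-\beta\nabla\rho$, which are independent by nondegeneracy. They form a regular model. Differentiating (12) twice gives (7) with $b(L)=L$ and $J=\beta C$. Proposition 1 gives efficiency. The log-likelihood is $-\beta$ times the penalized objective. ●

**Theorem 2.** *Consider either (1) with $n\ge3$ and $\gamma>0$, or (2) with $d\ge2$. In every regular nondegenerate model, of any finite dimension, the parameters at which the barycenter is efficient form a closed nowhere dense set. At every other parameter, any MLE satisfying (8) estimates $b(\theta)$ with asymptotic covariance $V_*\preceq V$, $V_*\ne V$, and*

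$$P_\theta\{b(\hat\theta_m)=\bar y_m\}\to0.$$

*Under (7), the set of efficiency is also closed and nowhere dense for (1) with either of the following penalties:*

- *$R=\tau\sum_iL_i\ln L_i$ with $\tau>-\gamma$ (doubly regularized barycenters [16]);*
- *$R=-\frac12H_L(L)$ (debiased barycenters [17]).*

**Proof.** By Proposition 1, it suffices to exclude efficiency on a nonempty open set.

*Histograms.* Theorem 1 gives (12) on an open set. Its left side is analytic on $\Delta^\circ$, by (3), compactness of $\Delta$, and analyticity of the listed penalties. So (12) holds on all of $\Delta^\circ$. For $h=e_i-e_k$ we obtain

$$\int\partial_h\rho\;e^{-\beta\rho}\,d\mu=0\qquad(L\in\Delta^\circ).\tag{13}$$

Recall that we normalize $\gamma=1$. For the first penalty, which includes $R=0$, formula (5) gives $\partial_h\rho=(1+\tau)\ln(L_i/L_k)+O(1)$. For small $L_i/L_k$ this is negative for every $W$, contradicting (13).

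For the second penalty, symmetry of $c$ gives $\nabla R(L)=-\lambda|_{W=L}$. Choose $i,k$ with $c_{ik}$ maximal and let $L\to e_k$. By (5), $e^{\lambda_l-\lambda_k}\to0$ for $l\ne k$. Then (4) gives $(Kv)_i/(Kv)_k\to\sum_jW_jK_{ij}/K_{kj}$. Both limits are uniform in $W$. Therefore

$$\partial_h\rho\longrightarrow-\ln\sum_jW_j\frac{K_{ij}}{K_{kj}K_{ik}}$$

uniformly. The fraction equals $1$ for $j=k$. For $j\ne k$ it exceeds $1$, since $K_{ij}\ge K_{ik}$ and $K_{kj}<1$. Thus the limit is nonpositive, and it is negative unless $W=e_k$. As $\rho$ is bounded and $\mu$ is nondegenerate, this again contradicts (13).

*Gaussian measures.* By Propositions 4 and 6, at every reachable point

$$A\xi=-\beta\xi+\langle\Sigma,\xi\rangle B,$$

where $\Sigma=b(f)$, $\beta>0$, and $B$ is a symmetric matrix. Both $\beta$ and $B$ can be read off smoothly from $A$ and $\Sigma$.

Put $u=\Sigma/\operatorname{tr}\Sigma$ and $G(\Sigma,S)=F(u,S)$, so that $F(\Sigma,S)=\sqrt{\operatorname{tr}\Sigma}\,G$. Since $\langle\Sigma,\psi\rangle=\operatorname{tr}\Sigma-F$, we obtain

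$$E_h=\varphi\,\partial_hG+\alpha_hG+\alpha_h',\qquad \varphi=2\beta\sqrt{\operatorname{tr}\Sigma}>0,\tag{14}$$

where $\varphi,\alpha_h,\alpha'_h$ depend smoothly on $f$ and do not depend on $\omega$.

Set $\eta_h=E_h\varphi-\alpha_h$. Differentiating (14) along the flows gives

$$[E_h,E_{h'}]=\eta_h\,\partial_{h'}G-\eta_{h'}\,\partial_hG+c_1G+c_0$$

for some scalars $c_0,c_1$. This is an affine function of $T$, because

$$G=\frac{\langle\Sigma,T\rangle}{\sqrt{\operatorname{tr}\Sigma}},\qquad \partial_hG=\frac{\langle h,T\rangle}{2\sqrt{\operatorname{tr}\Sigma}}-\frac{\operatorname{tr}h}{2\operatorname{tr}\Sigma}\,G.$$

Since $Db\,[E_h,E_{h'}]=0$, formula (10) shows that it is uncorrelated with $\psi=I-T$. Its linear part therefore vanishes, and $\eta_hh'-\eta_{h'}h$ is a multiple of $\Sigma$. As $q\ge3$, we can take $h'$ outside the span of $h$ and $\Sigma$. Hence $\eta_h=0$.

By (14), the function $f-\varphi G$ now changes along the flows only by constants independent of $\omega$. Follow the coordinate directions in turn. For each $\Sigma$ near $b(\theta_0)$ we obtain a probability law

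$$\frac{e^{\varphi F(u,S)}\,d\mu}{Z(\varphi,u)},\qquad d\mu=e^{-\varphi_0F(u_0,S)}dP_0,\qquad Z(\varphi,u)=\int e^{\varphi F(u,S)}\,d\mu,$$

whose barycenter is $\Sigma$. Here $\varphi=\varphi(\Sigma)$ is smooth, and $(\varphi_0,u_0)$ is the value at $\theta_0$. The exponential moment found in Proposition 3 makes $Z$ smooth near $(\varphi_0,u_0)$.

Take derivatives in $u$ along the matrices of trace one. The barycenter equation $\mathbb ET=I$ gives

$$\partial_u\ln Z=0,\qquad \partial_\varphi\ln Z=\sqrt{\operatorname{tr}\Sigma}$$

at $(\varphi(\Sigma),u(\Sigma))$. The second equation shows that $(\varphi,u)\mapsto(\partial_\varphi\ln Z)^2u$ is a smooth left inverse of $\Sigma\mapsto(\varphi,u)$. Both spaces have dimension $q$, so the latter map is a local diffeomorphism. The first equation thus holds on a full neighborhood of $(\varphi_0,u_0)$.

Consequently, for $u$ near $u_0$, the distributions of $F(u,S)$ under $\mu$ have the same Laplace transform on an interval. They coincide. In particular, $\int F(u,S)\,d\mu$ is constant in $u$. This integral is finite, since $\mu\le P_0$, and it is strictly concave in $u$ by (6). This is a contradiction. ●

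## 4. Concluding remarks

The dimension and nondegeneracy assumptions of Theorem 2 cannot be dropped. For $d=1$, the standard deviation of the barycenter is the mean of the observed standard deviations. It is the MLE when these are exponentially distributed. The same construction works coordinatewise for diagonal covariances in any dimension, which are degenerate observations.

For $n=2$, start from any nondegenerate law and follow the single field $E_1$. Total mass is preserved because $\mathbb E\psi=0$. The resulting local model has score $A\psi$ with $A<0$, so its likelihood equation is the barycenter equation.

Nor can "nowhere dense" be replaced by "empty". For histograms, fix a nondegenerate law $P_0$ with its function $\psi$. In the exponential family proportional to $e^{\langle\theta,\psi\rangle}P_0$, the barycenter is efficient at $\theta=0$.

Theorem 2 is qualitative and gives no uniform lower bound on $V-V_*$. It leaves intact the nonparametric interpretation of the barycenter as a plug-in estimator. It says that once a regular nondegenerate parametric model is adopted, the barycenter loses information on an open dense set of parameters, however many nuisance parameters the model has.

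Two questions remain open. For the borderline penalty $R=-\gamma\sum_iL_i\ln L_i$, Theorem 1 reduces the problem to equation (12), whose solvability we have not decided. We have also not classified the families of non-Gaussian measures on $\mathbb R^d$ for which the unsmoothed barycenter with free support can be efficient.
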